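# Minimax Regret of Online Power Optimization with Scalar Feedback and Bounded Channel Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless device spreads its power over $S$ subcarriers and pays for the power used and for any shortfall below a target rate. After each of $T$ transmissions it learns only the value of this loss. Marcastel, Belmega, Mertikopoulos and Fijalkow obtained cumulative regret $\mathcal O(T^{3/4})$ for this problem, and the best general methods for bandit convex optimization give $\tilde{\mathcal O}(S^{3/2}\sqrt T)$. We assume that the loss is reported exactly and that the channel gains, otherwise arbitrary, have a known upper bound. We fix the power budget, target rate, penalty and gain bound, and exclude the trivial case in which silence is always optimal. For all $S\ge2$ and $T\ge1$, we show that the minimax expected regret is $\min\{T,\,S^{1/3}T^{2/3},\,S\sqrt T\}$, up to logarithmic factors and constants depending on the fixed parameters. The upper bound holds against gains that react to past transmissions, and is attained by policies whose cost per stage is linear in $S$. The lower bound holds already for i.i.d. gains.**

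***Index Terms*—IoT networks, online power allocation, zeroth-order feedback, minimax regret**

## I. Introduction

Devices in Internet of Things (IoT) networks must meet rate targets on small batteries, over channels that change unpredictably. Reporting one measurement per subcarrier is costly when many devices share the spectrum. It is therefore natural to ask how well a device can allocate its power from a single number per transmission.

Marcastel, Belmega, Mertikopoulos and Fijalkow [1] posed this question as a regret minimization problem. Their loss is the consumed power plus a linear penalty on the rate deficit. Their main result, [1, Theorem 4 and Corollary 3], is an exponential learning policy with cumulative regret $\mathcal O(T^{3/4})$ over $T$ stages. With their tuning, the bound is at least quadratic in the number $S$ of subcarriers.

The loss is convex, so general algorithms for bandit convex optimization also apply. The best of these achieve $\tilde{\mathcal O}(S^{3/2}\sqrt T)$ [5], [6], where $\tilde{\mathcal O}$ hides logarithmic factors. They maintain an $S\times S$ matrix, and this bound is nontrivial only for $T$ beyond about $S^3$. We show that the power allocation problem admits a smaller regret, and we determine that regret up to logarithms.

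### A. Summary of contributions and paper outline

We keep the model of [1], recalled in Section II. The feedback is the exact loss value, and the gains have a known bound $W$, which follows from the Lipschitz hypothesis of [1]. Fix the power budget, a positive target rate, the penalty $\lambda$ and the bound $W$, with $\lambda W>1$. For $S\ge2$, the minimax expected regret is then as follows, up to logarithmic factors and constants depending on these four parameters.

| Horizon | Minimax regret |
|---|---|
| $T\le S$ | $T$ |
| $S\le T\le S^4$ | $S^{1/3}T^{2/3}$ |
| $T\ge S^4$ | $S\sqrt T$ |

For fixed parameters, this improves the $S^{3/2}\sqrt T$ bound by a factor of at least $\sqrt S$, up to logarithms. The average regret starts to vanish when $T$ is nearly linear in $S$.

The upper bound rests on two observations.

*a) The price of power supplies curvature.* An individual loss may be linear. However, a subcarrier is worth using only if its marginal rate is comparable to the price of power, and a large marginal rate makes the logarithm curved. Section III turns this into an inequality that can replace strong convexity.

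*b) The feedback locates the kink.* A reported rate deficit tells the device how far it is from the point where the penalty switches off. Section IV uses this to estimate the gradient from one loss value, with negligible bias and only a logarithmic price in variance.

Section V combines these tools into two policies and gives the dependence of their regret on all parameters. Section VI gives the matching lower bound. The proofs are in the Appendix.

### B. Related works

The estimator in [1] is the one-point estimator of Flaxman, Kalai and McMahan [2]. Gradient-free wireless allocation is developed further in [8] and surveyed in [9].

For general convex losses, Bubeck, Eldan and Lee [3] obtained $\operatorname{poly}(S)\sqrt T$ regret, up to logarithms, in polynomial time. Lattimore [4] proved the bound $\tilde{\mathcal O}(S^{5/2}\sqrt T)$, and Bakhtiari, Jamieson, Lattimore and Ratliff [5] reached $\tilde{\mathcal O}(S^{3/2}\sqrt T)$. He and Zhang [6] attain this rate with $\mathcal O(S^2)$ operations per stage. They also sharpen the analysis of one-point gradient descent, with a bound of order at least $\sqrt S\,T^{3/4}$. For general convex losses with noisy feedback, Rajaraman and Han [7] show that $\Omega(S^{4/3}\sqrt T)$ is unavoidable at long horizons.

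The methods of [5], [6] tolerate observation noise and need no bound on the gains. They can be better than ours when the gain bound or the target rate grows with $S$. The $\sqrt T$ bounds of [10], [11] require smooth and strongly convex losses, and ours have neither property.

Several of our ingredients are classical:

- Steps of order $1/t$ for curved losses come from [12].
- High-order difference schemes for smooth functions appear in [13], [14].
- Sampling one term of a telescoping sum is the debiasing device of [15].
- Our lower bound uses Assouad's method together with Shamir's idea [16] that curvature makes informative actions expensive. A related $T^{2/3}$ regime occurs in sparse linear bandits [17].
- The sequential Hellinger bound in Appendix E is in the spirit of [18].

To our knowledge, the new elements are the curvature argument of Section III, the estimator of Section IV, which splits the *observed value* into scales, and the resulting minimax rate.

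## II. Model and Problem Formulation

We write $|\mathbf x|$ for the $\ell_1$ norm of a vector, $\|\mathbf x\|$ for its Euclidean norm, and $\log$ for the natural logarithm. At stage $t$ the device chooses $\mathbf p(t)$ in $\mathcal P=\{\mathbf p\in\mathbb R_+^S:|\mathbf p|\le P_{\max}\}$ and incurs $L_t(\mathbf p(t))$, where

$$
L_t(\mathbf p)=|\mathbf p|+\lambda\Big[R_{\min}-\sum_{s=1}^S\log\big(1+w^s(t)p^s\big)\Big]^+ \tag{1}
$$

and $\lambda,P_{\max},R_{\min}>0$ are known. The regret is

$$
Reg(T)=\sum_{t=1}^TL_t(\mathbf p(t))-\min_{\mathbf q\in\mathcal P}\sum_{t=1}^TL_t(\mathbf q).
$$

We make two assumptions throughout.

**(A1)** The effective gains satisfy $0\le w^s(t)\le W$ for a known $W$. They may depend on everything that happened before stage $t$, but not on the device's random draws at stage $t$.

**(A2)** After transmitting, the device observes the exact value $L_t(\mathbf p(t))$ and nothing else.

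The derivative of $L_t$ in $p^s$ at the origin is $1-\lambda w^s(t)$. Hence the Lipschitz constant $K$ in [1, Theorem 4] cannot be independent of the gains, and it yields the bound in (A1) with $W=(1+K)/\lambda$.

If $\lambda W\le1$, then $\mathbf p=0$ minimizes every loss. We therefore assume $\lambda W>1$ and set

$$
\kappa=\lambda W,\qquad b=\min\{P_{\max}/\lambda,S\},\qquad \alpha=\min\{1,b\},\qquad \beta=1+R_{\min}/\alpha .
$$

Note that $\alpha$ and $\beta$ do not depend on $S$, and that $\alpha\le b\le\alpha S$.

We measure power in units of $\lambda$. With $\mathbf x=\mathbf p/\lambda$ and $a^s(t)=\lambda w^s(t)\in[0,\kappa]$, the loss divided by $\lambda$ is

$$
\ell_t(\mathbf x)=|\mathbf x|+[z_t(\mathbf x)]^+,\qquad z_t(\mathbf x)=R_{\min}-\sum_s\log(1+a^s(t)x^s).
$$

The function $z_t$ is convex. Its gradient is $-\mathbf g_t(\mathbf x)$, where $g_t^s(\mathbf x)=a^s(t)/(1+a^s(t)x^s)\in[0,\kappa]$. In particular, $\ell_t$ is $\kappa$-Lipschitz for the $\ell_1$ norm.

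Since $g_t^s(\mathbf x)\le1$ when $x^s\ge1$, lowering such a coordinate to $1$ never increases the loss. The best fixed allocation can thus be taken in the second of the sets

$$
\mathcal X=\{\mathbf x\in\mathbb R_+^S:|\mathbf x|\le b\},\qquad \mathcal X_1=\mathcal X\cap[0,1]^S .
$$

Finally, a silent device has regret at most $\lambda R_{\min}T$.

## III. First-Order Feedback

We first examine what the device could do with gradient information. Define

$$
h(\delta)=\delta+\tfrac38\delta^2,\qquad \delta\in[-1,1].
$$

The next lemma resembles strong convexity, with $h(\delta)$ in place of the displacement $\delta$. It is stated for any smoothed version of the penalty.

**Lemma 1.** *Let $\Psi:\mathbb R\to\mathbb R$ be convex and differentiable with $0\le\Psi'\le1$, and let $f(\mathbf x)=|\mathbf x|+\Psi(z_t(\mathbf x))$. For $\mathbf x,\mathbf u\in\mathcal X_1$ and $\mathbf v=\nabla f(\mathbf x)=\mathbf 1-\Psi'(z_t(\mathbf x))\,\mathbf g_t(\mathbf x)$,*

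$$
f(\mathbf x)-f(\mathbf u)\le\sum_sv^sh(x^s-u^s)-\tfrac14\|\mathbf x-\mathbf u\|^2 .
$$

The right-hand side is affine in $\mathbf v$, so it is unchanged in expectation when $\mathbf v$ is replaced by an unbiased estimate. Ordinary projected gradient descent controls its first term, despite the distortion by $h$. Let $\Pi$ denote Euclidean projection onto $\mathcal X_1$.

**Lemma 2.** *Let $\hat{\mathbf v}(1),\dots,\hat{\mathbf v}(T)$ be arbitrary vectors. Set $\mathbf x(1)=0$ and*

$$
\mathbf x(t+1)=\Pi\big(\mathbf x(t)-\tfrac5t\hat{\mathbf v}(t)\big). \tag{2}
$$

*Then, for every $\mathbf u\in\mathcal X_1$,*

$$
\sum_{t,s}\hat v^s(t)\,h(x^s(t)-u^s)\le\frac18\sum_t\|\mathbf x(t)-\mathbf u\|^2+10\sum_t\frac{\|\hat{\mathbf v}(t)\|^2}{t}.
$$

Both lemmas are proved in Appendix A. Together they show that the cost of noisy gradients is their second moment times $\log T$.

## IV. Gradient Estimates from a Single Scalar

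A finite difference is accurate only if its step does not cross the kink of the penalty, but short steps amplify the variance. To avoid this conflict, we write a smoothed penalty as a sum of terms. The $j$-th term has size about $2^{-j}$ and is analytic on the scale $2^{-j}$. Differentiating it with steps of order $2^{-j}$ is then accurate, and its small size cancels the amplification.

Let $N$ be the least positive integer such that

$$
320\,\kappa N^32^{-N}\le\frac1{ST}. \tag{3}
$$

Then $N=\mathcal O(\log(2\kappa ST))$ and $N\ge\max\{2,\ \log(1+S),\ 1+\log T\}$. For $0\le j\le N$, define

$$
\psi_j(y)=2^{-j}\log\big(1+e^{2^jy-N}\big),\qquad \phi_0=\psi_0,\qquad \phi_j=\psi_j-\psi_{j-1}\quad(j\ge1).
$$

We estimate the gradient of the convex function

$$
\bar\ell_t(\mathbf x)=|\mathbf x|+2\alpha\,\psi_N\big(z_t(\mathbf x)/(2\alpha)\big),
$$

which has the form required by Lemma 1.

Let $\tau_k=\sin^2(k\pi/(2N))$ for $0\le k\le N$. Let $c_k$ be the unique weights such that $Q'(0)=\sum_kc_kQ(\tau_k)$ for all polynomials $Q$ of degree at most $N$. Appendix B shows that $\sum_k|c_k|=2N^2$.

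> **PROBE$(\mathbf x)$: one transmission around $\mathbf x\in\mathcal X$**
>
> **Parameter:** exploration probability $\gamma\in(0,1]$.
>
> With probability $1-\gamma$, transmit at $\lambda\tilde{\mathbf x}$ with $\tilde{\mathbf x}=\mathbf x$, and set $\hat{\mathbf g}=0$. Otherwise:
>
> 1. Draw independently a uniform $i\in\{1,\dots,S\}$, a uniform sign $\sigma$, a uniform $j\in\{0,\dots,N\}$, and $k$ with probability $|c_k|/(2N^2)$.
> 2. Set $\mathbf d=\frac{\alpha}{2\kappa}\big(\frac{1+\sigma}2\mathbf e_i-\mathbf x/b\big)$ and $\tilde{\mathbf x}=\mathbf x+2^{-j-1}\tau_k\mathbf d$.
> 3. Transmit at $\lambda\tilde{\mathbf x}$ and compute $Y=(\ell_t(\tilde{\mathbf x})-|\tilde{\mathbf x}|)/(2\alpha)$ from the feedback.
> 4. Set $\hat{\mathbf g}=-\dfrac{32\kappa SN^2(N+1)}{\gamma}\,\sigma\operatorname{sgn}(c_k)\,2^j\phi_j(Y)\,\mathbf e_i$.
>
> **Return** $\hat{\mathbf v}=\mathbf 1-\hat{\mathbf g}$.

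Write $\mathbb E_t$ for expectation given the past and the gains of stage $t$. Set

$$
G=192\,\kappa\beta N^4,\qquad V=G^2S/\gamma .
$$

**Proposition 1.** *For every $\mathbf x\in\mathcal X$, the procedure has the following properties.*

1. *It is feasible, that is $\tilde{\mathbf x}\in\mathcal X$, and $\mathbb E_t[\ell_t(\tilde{\mathbf x})]\le\ell_t(\mathbf x)+\alpha\gamma$.*
2. *For every $s$, $|\mathbb E_t\hat v^s-\partial_s\bar\ell_t(\mathbf x)|\le1/(ST)$.*
3. *For every $s$, $|\hat g^s|\le GS/\gamma$ and $\mathbb E_t[(\hat g^s)^2]\le V$.*

*Moreover, $|\bar\ell_t-\ell_t|\le2\alpha N2^{-N}$ on $\mathcal X$.*

The proof is in Appendix B. The feasible set need not be shrunk, since every probe moves toward a vertex of $\mathcal X$.

## V. Zeroth-Order Feedback

We feed these estimates to two update rules. The first is the exponential map of [1], and the second is (2).

> **Policies EXP and GRAD**
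>
> **Initialization:** $\mathbf y(1)=0$ for EXP, and $\mathbf x(1)=0$ for GRAD.
>
> **For** $t=1,\dots,T$:
>
> - EXP only: set $x^s(t)=b\,e^{y^s(t)}/\big(1+\sum_ie^{y^i(t)}\big)$.
> - Transmit and obtain $\hat{\mathbf v}(t)$ from PROBE$(\mathbf x(t))$.
> - EXP: set $\mathbf y(t+1)=\mathbf y(t)-\mu\hat{\mathbf v}(t)$. GRAD: apply (2).

Once the weights $c_k$ are tabulated, each stage takes $\mathcal O(S+N)$ operations. The projection in (2) is a continuous quadratic knapsack problem, which is solvable in linear time [19].

**Theorem 1.** *Under (A1)–(A2), EXP with $\gamma\in(0,1]$ and $0<\mu\le\gamma/(2GS)$ satisfies*

$$
\frac{\mathbb E[Reg(T)]}{\lambda}\le\alpha\gamma T+\frac{2bN}{\mu}+5\mu bTV+3\alpha .
$$

**Theorem 2.** *Under (A1)–(A2), GRAD with $\gamma\in(0,1]$ satisfies*

$$
\frac{\mathbb E[Reg(T)]}{\lambda}\le\alpha\gamma T+\frac{56\,G^2S^2N}{\gamma}+4\alpha .
$$

The proofs are in Appendices C and D.

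*Tuning the parameters $\gamma$ and $\mu$:* Let $D=\alpha\beta=\alpha+R_{\min}$. For EXP, choose

$$
\gamma=\Big(\frac{b^2G^2SN}{D^2T}\Big)^{1/3},\qquad \mu=\sqrt{\frac{N}{TV}} .
$$

If $\gamma\le1$, then $\gamma T\ge\gamma^3T\ge4SN$, because $bG/D\ge2$. This is exactly the condition $\mu\le\gamma/(2GS)$, and Theorem 1 gives $\mathbb E[Reg(T)]\le11\lambda D\gamma T$.

For GRAD, choose $\gamma=GS\sqrt{N/(DT)}$. If $\gamma\le1$, then Theorem 2 gives $\mathbb E[Reg(T)]\le61\lambda D\gamma T$.

In either case, if the formula gives $\gamma>1$, the device stays silent and has regret at most $\lambda R_{\min}T\le\lambda D\gamma T$. Substituting the values of $\gamma$ and selecting the best option in advance yields the following bound.

**Corollary 1.** *Under (A1)–(A2), for a known horizon $T$, one of EXP, GRAD and silence achieves*

$$
\mathbb E[Reg(T)]\le C\min\Big\{\lambda R_{\min}T,\ \ P_{\max}\kappa^{2/3}\beta N^3S^{1/3}T^{2/3},\ \ \lambda\kappa\beta^{3/2}N^{9/2}S\sqrt T\Big\}, \tag{4}
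$$

*where $C$ is a universal constant.*

As in [1], the doubling trick removes the need to know $T$. Run the policy afresh on windows of lengths $1,2,4,\dots$. The proofs give the same bounds if a window is cut short, and the total regret is at most the sum of the regrets of the windows. The right-hand side of (4) grows by a factor of at least $\sqrt2$ when $T$ doubles, so these bounds are dominated by a geometric series. This proves the next statement.

**Proposition 2.** *Under (A1)–(A2), the bound (4) is achievable without knowledge of $T$, with a larger universal constant.*

## VI. The Limits of Scalar Feedback

Let

$$
\Gamma(S,T)=\min\{T,\ S^{1/3}T^{2/3},\ S\sqrt T\}.
$$

**Theorem 3.** *Fix $\lambda,W,P_{\max},R_{\min}>0$ with $\lambda W>1$. There is $c>0$, depending only on these parameters, with the following property. For all $S\ge2$, all $T\ge1$ and every policy obeying (A2), there are gain vectors in $[0,W]^S$, i.i.d. over time, for which*

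$$
\mathbb E[Reg(T)]\ge c\,\Gamma(S,T).
$$

In the construction of Appendix E, a few unknown subcarriers are slightly better than break-even, and a common fading factor masks them. The device can identify them only by concentrating its power, which is costly because the rate is concave. Corollary 1 and Theorem 3 together give our main result.

**Corollary 2 (minimax regret).** *Fix the parameters as in Theorem 3. There are $c,C>0$, depending only on them, such that for all $S\ge2$ and $T\ge1$,*

$$
c\,\Gamma(S,T)\le\inf\,\sup\,\mathbb E[Reg(T)]\le C\,\Gamma(S,T)\log^{9/2}(ST).
$$

*The infimum is over policies obeying (A2), and the supremum is over gain processes obeying (A1).*

## VII. Conclusions

For bounded gains, exact scalar feedback and fixed system parameters, we have determined the minimax regret of the power allocation problem of [1] up to logarithmic factors, at every horizon. First-order updates with linear cost in $S$ attain it.

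We have not optimized the logarithmic factors or the numerical constants, which are large. We also do not claim that the dependence on $\kappa$ and $\beta$ in (4) is optimal. Unbounded gains and noisy loss reports are not covered by our analysis.

## Appendix

### A. First-order feedback: proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\boldsymbol\delta=\mathbf x-\mathbf u$, $\chi=\Psi'(z_t(\mathbf x))\in[0,1]$ and $\mathbf g=\mathbf g_t(\mathbf x)$. We have $z_t(\mathbf x)-z_t(\mathbf u)=\sum_s\log(1-g^s\delta^s)$. Convexity of $\Psi$, followed by concavity of the logarithm, gives

$$
f(\mathbf x)-f(\mathbf u)\le\sum_s\big[\delta^s+\chi\log(1-g^s\delta^s)\big]\le\sum_s\big[\delta^s+\log(1-\chi g^s\delta^s)\big].
$$

Fix $s$, drop the index, and set $q=\chi g=1-v\ge0$. For $r>-1$,

$$
r-\log(1+r)=\int_0^r\frac{y}{1+y}\,dy\ge\frac{r^2}{2(1+|r|)} .
$$

Also $q^2/(1+q)\ge(3q-1)/4$, which is equivalent to $(q-1)^2\ge0$. Since $|\delta|\le1$,

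$$
\delta+\log(1-q\delta)\le v\delta-\frac{q^2\delta^2}{2(1+q)}\le v\delta-\frac{2-3v}{8}\,\delta^2=v\,h(\delta)-\frac{\delta^2}4 .
$$

Summing over $s$ proves the lemma. ∎

*Proof of Lemma 2.* Let $H(\delta)=\delta^2/2+\delta^3/8$, so that $H'=h$. On $[-1,1]$ we have

$$
0\le H(\delta)\le\tfrac58\delta^2,\qquad \tfrac14\le h'(\delta)\le\tfrac74,\qquad h(\delta)\ge\delta .
$$

In particular, $H$ is convex and $h(\delta)$ has the sign of $\delta$.

Consider one step $\mathbf x_+=\Pi(\mathbf x-\mu\hat{\mathbf v})$, and put $\boldsymbol\delta=\mathbf x-\mathbf u$ and $\boldsymbol\delta_+=\mathbf x_+-\mathbf u$. The optimality conditions of the projection read

$$
\mu\hat{\mathbf v}=\mathbf x-\mathbf x_+-\vartheta\mathbf 1-\boldsymbol\nu .
$$

Here $\vartheta\ge0$, and $\vartheta>0$ only if $|\mathbf x_+|=b$. Moreover, $\nu^s>0$ only if $x_+^s=1$, and $\nu^s<0$ only if $x_+^s=0$. It follows that $\nu^sh(\delta_+^s)\ge0$ for each $s$, and that

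$$
\vartheta\sum_sh(\delta_+^s)\ge\vartheta\,(|\mathbf x_+|-|\mathbf u|)\ge0 .
$$

Therefore

$$
\mu\sum_s\hat v^sh(\delta_+^s)\le\sum_s(\delta^s-\delta_+^s)\,h(\delta_+^s)\le\sum_s\big[H(\delta^s)-H(\delta_+^s)\big].
$$

Since the projection is nonexpansive,

$$
\sum_s\hat v^s\big[h(\delta^s)-h(\delta_+^s)\big]\le\tfrac74\|\hat{\mathbf v}\|\,\|\mathbf x-\mathbf x_+\|\le2\mu\|\hat{\mathbf v}\|^2 .
$$

Take $\mu=5/t$ and let $\Phi_t=\sum_sH(x^s(t)-u^s)\ge0$. The left-hand side of the lemma is then at most

$$
\sum_t\frac t5(\Phi_t-\Phi_{t+1})+10\sum_t\frac{\|\hat{\mathbf v}(t)\|^2}{t}.
$$

By summation by parts, the first sum is at most $\frac15\sum_t\Phi_t\le\frac18\sum_t\|\mathbf x(t)-\mathbf u\|^2$. ∎

### B. Gradient estimates: proof of Proposition 1

*Step 1: feasibility and cost.* A probe has the form

$$
\tilde{\mathbf x}=(1-\vartheta)\mathbf x+\vartheta\,b\,\tfrac{1+\sigma}2\mathbf e_i,\qquad \vartheta=\frac{2^{-j-1}\tau_k\alpha}{2\kappa b}\in[0,1],
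$$

so it lies in $\mathcal X$. Since $|\mathbf d|\le\alpha/\kappa$, it raises the loss by at most $\alpha$. This proves property 1.

*Step 2: the functions $\phi_j$.* For real $y$,

$$
(y-N)^+\le\psi_0(y)\le(y-N)^++\log2 .
$$

Since $\psi_j(y)=2^{-j}\psi_0(2^jy)$, it follows that $|\psi_j(y)-y^+|\le N2^{-j}$. This gives the stated bound on $|\bar\ell_t-\ell_t|$, and also $2^j|\phi_j(y)|\le3N$ for $j\ge1$.

The observation satisfies $0\le Y\le R_{\min}/(2\alpha)$, so $0\le\phi_0(Y)\le Y+1\le\beta$. Thus $2^j|\phi_j(Y)|\le3N\beta$ for every $j$, and $|\hat g^s|\le GS/\gamma$. As $\hat g^s\ne0$ with probability at most $\gamma/S$, property 3 follows.

For $y\le0$ we have $0<\psi_j(y)\le2^{-j}e^{-N}$. Hence

$$
|\phi_j(y^+)-\phi_j(y)|\le3\cdot2^{-j}e^{-N}\qquad(y\in\mathbb R). \tag{5}
$$

On the complex strip $|\operatorname{Im}y|<2^{-j}\pi/2$, the numbers $e^{\pm(2^jy-N)}$ have positive real part. So $\psi_j$ is holomorphic there, with $|\psi_j'(y)|=|1+e^{N-2^jy}|^{-1}\le1$. Consequently, $\phi_j$ is holomorphic on the same strip, with $|\phi_j'|\le2$.

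*Step 3: the weights.* The weight $c_k$ is the derivative at $0$ of the $k$-th Lagrange basis polynomial:

$$
c_0=-\sum_{l\ge1}\frac1{\tau_l},\qquad c_k=\frac1{\tau_k}\prod_{l\ne0,k}\frac{\tau_l}{\tau_l-\tau_k}\quad(k\ge1).
$$

So $c_k$ has sign $(-1)^{k-1}$. Let $Q(\tau)$ be the Chebyshev polynomial of degree $N$ evaluated at $1-2\tau$. Then $Q(\tau_k)=(-1)^k$ and $Q'(0)=-2N^2$, which gives $\sum_k|c_k|=2N^2$.

Define

$$
\mathsf D_jF=2^{j+1}\sum_kc_kF(2^{-j-1}\tau_k).
$$

This equals $F'(0)$ for polynomials of degree at most $N$. For any function $F$,

$$
|\mathsf D_jF|\le2^{j+2}N^2\sup_{[0,\,2^{-j-1}]}|F| . \tag{6}
$$

*Step 4: differentiation along the probe.* Fix $i$ and $\sigma$, write $\mathbf g=\mathbf g_t(\mathbf x)$, and let

$$
\zeta(\tau)=\frac{z_t(\mathbf x+\tau\mathbf d)}{2\alpha}=\zeta(0)-\frac1{2\alpha}\sum_s\log(1+\tau g^sd^s).
$$

We have $|g^sd^s|\le1/2$ and $\sum_s|g^sd^s|\le\alpha$. Hence $\zeta$ is holomorphic for $|\tau|<2$, with $|\zeta'(\tau)|\le1$ for $|\tau|\le1$. As $\zeta(0)$ is real, $|\operatorname{Im}\zeta(\tau)|\le|\tau|$ on the unit disc.

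By Step 2, $F_j=\phi_j\circ\zeta$ is holomorphic on a neighborhood of the disc $|\tau|\le2^{-j}$, and $|F_j'|\le2$ on that disc. Cauchy's estimate for $F_j'$ bounds the $r$-th Taylor coefficient of $F_j$ by $(2/r)2^{j(r-1)}$ for $r\ge1$. On $[0,2^{-j-1}]$, the Taylor remainder after degree $N$ is therefore at most $(2/N)2^{-j}2^{-N}$. By (6),

$$
|\mathsf D_jF_j-F_j'(0)|\le8N2^{-N}.
$$

By (5) and (6), replacing $F_j$ with $\phi_j\circ\zeta^+$ changes $\mathsf D_jF_j$ by at most $12N^2e^{-N}$.

The derivatives telescope: $\sum_jF_j'(0)=\chi\zeta'(0)$, where $\chi=\psi_N'(z_t(\mathbf x)/(2\alpha))$ does not depend on $i$ or $\sigma$. Summing the errors over the $N+1$ levels gives

$$
\Big|\sum_{j=0}^N\mathsf D_j(\phi_j\circ\zeta^+)-\chi\zeta'(0)\Big|\le40N^32^{-N}. \tag{7}
$$

*Step 5: the mean.* The observation is $Y=[\zeta(2^{-j-1}\tau_k)]^+$. Averaging over all the draws, and taking $i=s$ in the definition of $\zeta$, we find

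$$
\mathbb E_t\hat g^s=-8\kappa\,\mathbb E_\sigma\Big[\sigma\sum_j\mathsf D_j(\phi_j\circ\zeta^+)\Big].
$$

Now

$$
\zeta'(0)=-\frac1{4\kappa}\Big(\frac{1+\sigma}2g^s-\frac{\langle\mathbf g,\mathbf x\rangle}b\Big),\qquad\text{so}\qquad \mathbb E_\sigma[\sigma\zeta'(0)]=-\frac{g^s}{8\kappa}.
$$

By (7) and (3), $|\mathbb E_t\hat g^s-\chi g^s|\le1/(ST)$. Since $\partial_s\bar\ell_t(\mathbf x)=1-\chi g^s$, property 2 follows. ∎

### C. Zeroth-order feedback: proof of Theorem 1

We begin with a reduction shared by both policies. By (3), $4\alpha TN2^{-N}\le\alpha$, so Proposition 1 gives

$$
\frac{\mathbb E[Reg(T)]}\lambda\le\alpha\gamma T+\alpha+\mathbb E\max_{\mathbf u\in\mathcal X_1}\sum_t\big[\bar\ell_t(\mathbf x(t))-\bar\ell_t(\mathbf u)\big]. \tag{8}
$$

Let $\boldsymbol\xi(t)=\mathbb E_t\hat{\mathbf v}(t)-\hat{\mathbf v}(t)$. Each coordinate of $\nabla\bar\ell_t(\mathbf x(t))$ differs from $\hat v^s(t)+\xi^s(t)$ by at most $1/(ST)$. Moreover,

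$$
|\hat v^s|,\,|\xi^s|\le2GS/\gamma,\qquad \mathbb E_t[(\hat v^s)^2]\le4V,\qquad \mathbb E_t[(\xi^s)^2]\le V .
$$

Since $\mathbb E_t\xi^s=0$ and $e^r\le1+r+r^2$ for $|r|\le1$,

$$
\mathbb E_t\,e^{\eta\xi^s(t)}\le e^{\eta^2V}\qquad\text{whenever }|\eta|\le\gamma/(2GS). \tag{9}
$$

Here $\eta$ may depend on the past.

Now consider EXP. By convexity and $|\mathbf x(t)-\mathbf u|\le2b\le2\alpha S$, the sum in (8) is at most

$$
\sum_t\langle\hat{\mathbf v}(t),\mathbf x(t)-\mathbf u\rangle+\sum_t\langle\boldsymbol\xi(t),\mathbf x(t)-\mathbf u\rangle+2\alpha . \tag{10}
$$

For the first sum, let $\Lambda(\mathbf y)=b\log(1+\sum_se^{y^s})$. Since $\mu|\hat v^s|\le1$,

$$
\Lambda(\mathbf y(t+1))-\Lambda(\mathbf y(t))\le-\mu\langle\hat{\mathbf v}(t),\mathbf x(t)\rangle+\mu^2\sum_sx^s(t)\,\hat v^s(t)^2 .
$$

Also $\Lambda(\mathbf y)\ge\langle\mathbf y,\mathbf u\rangle$ for $\mathbf u\in\mathcal X$, and $\Lambda(0)\le bN$. Telescoping bounds the first sum, for all $\mathbf u$ at once, by $bN/\mu+\mu\sum_{t,s}x^s(t)\hat v^s(t)^2$. The expectation of this bound is at most $bN/\mu+4\mu bTV$.

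For the second sum, $\sum_t\langle\boldsymbol\xi(t),\mathbf x(t)\rangle$ has mean zero. By Jensen's inequality and (9),

$$
\mathbb E\max_{\mathbf u\in\mathcal X}\Big\langle-\sum_t\boldsymbol\xi(t),\mathbf u\Big\rangle\le\frac b\mu\log\Big(1+\sum_s\mathbb E\,e^{-\mu\sum_t\xi^s(t)}\Big)\le\frac{bN}\mu+\mu bTV .
$$

Inserting these bounds in (10) and (8) proves the theorem. ∎

### D. Zeroth-order feedback: proof of Theorem 2

All coordinates of points of $\mathcal X_1$ lie in $[0,\alpha]$. Round each coordinate of the comparator in (8) down to the grid

$$
\mathcal U=\{\alpha l2^{-N}:l=0,1,\dots,2^N\}.
$$

The rounded point remains in $\mathcal X_1$. As $\bar\ell_t$ is $\kappa$-Lipschitz for the $\ell_1$ norm, the total cost of rounding is at most $\kappa ST\alpha2^{-N}\le\alpha$.

For a grid point $\mathbf u$, write $\boldsymbol\delta(t)=\mathbf x(t)-\mathbf u$. Apply Lemma 1 to $\bar\ell_t$ and replace its gradient by $\hat{\mathbf v}(t)+\boldsymbol\xi(t)$. Since $|h(\delta)|\le\frac{11}8|\delta|$, the replacement costs at most $2\alpha$ in total. Lemma 2 then gives

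$$
\sum_t\big[\bar\ell_t(\mathbf x(t))-\bar\ell_t(\mathbf u)\big]\le2\alpha+10\sum_t\frac{\|\hat{\mathbf v}(t)\|^2}t+\sum_sM^s(u^s),
$$

where

$$
M^s(u)=\sum_t\Big[\xi^s(t)\,h(x^s(t)-u)-\tfrac18(x^s(t)-u)^2\Big].
$$

The middle term has expectation at most $40SV(1+\log T)\le40SVN$.

Let $\eta=1/(16V)$. For $|\delta|\le1$ we have $|\eta h(\delta)|\le\gamma/(2GS)$ and $\eta^2Vh(\delta)^2\le\eta\delta^2/8$. Applying (9) stage by stage gives $\mathbb E\,e^{\eta M^s(u)}\le1$ for each fixed $u\in\mathcal U$. Hence

$$
\mathbb E\max_{u\in\mathcal U}M^s(u)\le\frac{\log(2^N+1)}\eta\le16VN .
$$

Summing over $s$ and using (8) yields $\mathbb E[Reg(T)]/\lambda\le\alpha\gamma T+56SVN+4\alpha$, as claimed. ∎

### E. Lower bound: proof of Theorem 3

We use the normalized variables, and the device may play any $\mathbf x\ge0$ with $|\mathbf x|\le P_{\max}/\lambda$. We reveal to it the achieved rate, which determines the loss. Constants $C_1,C_2$ below depend only on $\lambda,W,P_{\max},R_{\min}$.

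*Step 1: the gains.* Set

$$
n=S-1,\qquad \rho=\min\{\sqrt\kappa-1,\ \alpha/36,\ R_{\min}/36\}.
$$

Choose a smooth function $f$ supported in $[\log(1-\rho),\log(1+\rho)]$ such that

$$
\int f(\omega)^2\,d\omega=\int e^\omega f(\omega)^2\,d\omega=1 .
$$

A suitably translated narrow bump will do. Let $\omega_1,\omega_2,\dots$ be i.i.d. with density $f^2$.

The parameters $m\in[1/2,n/2]$ and $\epsilon\in(0,\rho]$ are chosen in Step 6. Before play, draw independent Bernoulli variables $\theta^1,\dots,\theta^n$ with mean $m/n$, and set

$$
a^s(t)=e^{\omega_t}(1+r^s),\qquad r^s=\epsilon\theta^s\quad(s\le n),\qquad r^S=\rho .
$$

These gains lie in $[1/2,2]$ and are at most $\kappa$. Given $\boldsymbol\theta$, they are i.i.d. over time.

*Step 2: the cost of an action.* For $0\le r\le\rho$, let

$$
\varphi_r(x)=x-\mathbb E\log\big(1+e^{\omega}(1+r)x\big),\qquad x\ge0 .
$$

This function is convex, with $\varphi_r'(0)=-r$ and $1/9\le\varphi_r''\le4$ on $[0,1]$. Its minimizer $u_r$ therefore lies in $[r/4,9r]$. Write $\bar x=\min\{x,1\}$ and $\Delta_r(x)=\varphi_r(x)-\varphi_r(u_r)$. Then

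$$
\Delta_r(x)\ge\frac{(\bar x-u_r)^2}{18},\qquad \Delta_r(0)\le9r^2 . \tag{11}
$$

Let $\Delta(\mathbf x)=\sum_s\Delta_{r^s}(x^s)$ and $A=\mathbb E\sum_t\Delta(\mathbf x(t))$, where $\mathbf x(t)$ is the transmitted allocation and the expectation includes $\boldsymbol\theta$.

Given $\boldsymbol\theta$, the mean loss at $\mathbf x$ is at least $R_{\min}+\sum_s\varphi_{r^s}(x^s)$. Equality holds if $|\mathbf x|\le R_{\min}/2$, because the rate is then at most $R_{\min}$.

If $\epsilon|\boldsymbol\theta|\le\rho$, use the comparator $(u_{r^s})_s$, for which $\Delta=0$. Otherwise use $u_\rho\mathbf e_S$, for which $\Delta\le9\epsilon^2|\boldsymbol\theta|\le9\epsilon^3|\boldsymbol\theta|^2/\rho$. In both cases the total power is at most $18\rho\le\min\{\alpha,R_{\min}\}/2$, so the comparator is feasible and equality holds for it. Since $\mathbb E|\boldsymbol\theta|^2\le m+m^2\le3m^2$,

$$
\frac{\mathbb E[Reg(T)]}\lambda\ge A-\frac{27\,T\epsilon^3m^2}\rho . \tag{12}
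$$

*Step 3: the information in one observation.* Fix $\mathbf x\ne0$, an index $s\le n$, and the other bits of $\boldsymbol\theta$. Let $\mathsf H_s(\mathbf x)$ be one minus the Hellinger affinity between the laws of the rate under $\theta^s=0$ and $\theta^s=1$. For $\mathbf x=0$, set $\mathsf H_s(0)=0$.

Interpolate between the two laws through $\eta=\log(1+r^s)\in[0,\log(1+\epsilon)]$. For each $\eta$, the rate is a smooth increasing bijection from $\omega\in\mathbb R$ onto $(0,\infty)$. Denote its inverse by $\Omega(y,\eta)$, and put

$$
q^l=\frac{a^lx^l}{1+a^lx^l},\qquad \pi=\frac{q^s}{\sum_lq^l}.
$$

The derivatives of the rate in $\omega$ and $\eta$ are $\sum_lq^l$ and $q^s$, so $\partial_\eta\Omega=-\pi$. Since $\partial_\omega q^l=q^l(1-q^l)$, we have $|\partial_\omega\pi|\le\pi$. On the support of $f$ we have $\bar x^l/3\le q^l\le2\bar x^l$, and so $\pi\le6\bar x^s/|\bar{\mathbf x}|$.

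Taking $f\ge0$, the square root of the density of the rate is $f(\Omega)\sqrt{\partial_y\Omega}$. Its derivative in $\eta$ is

$$
-\big(\pi f'+\tfrac12f\,\partial_\omega\pi\big)\big|_{\omega=\Omega}\,\sqrt{\partial_y\Omega}.
$$

By a change of variables, the $L^2(dy)$ norm of this derivative is at most $6I\bar x^s/|\bar{\mathbf x}|$, where $I=\|f'\|_{L^2}+1/2$. Integrating over $\eta$ gives

$$
\mathsf H_s(\mathbf x)\le18I^2\epsilon^2\big(\bar x^s/|\bar{\mathbf x}|\big)^2 . \tag{13}
$$

We next claim that

$$
\sum_{s\le n}\big(\bar x^s/|\bar{\mathbf x}|\big)^2\le C_1\big(\Delta(\mathbf x)+\epsilon^2|\boldsymbol\theta|\big). \tag{14}
$$

If $\bar x^S\le\rho/8$, then (11) gives $\Delta(\mathbf x)\ge(\rho/8)^2/18$, while the left-hand side is at most $1$. Otherwise $|\bar{\mathbf x}|\ge\rho/8$, and (11) gives $\sum_{s\le n}(\bar x^s)^2\le36\Delta(\mathbf x)+162\epsilon^2|\boldsymbol\theta|$. This proves (14).

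*Step 4: the information in the whole run.* With the other bits fixed, let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the transcript, including the device's random seed, under $\theta^s=0$ and $\theta^s=1$. Put $J_s=\mathbb E_0\sum_t\mathsf H_s(\mathbf x(t))$. We claim that

$$
\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge\tfrac14-4J_s . \tag{15}
$$

Under $\mathbb P_0$, let $Z_t$ be the square root of the likelihood ratio after $t$ stages, with $Z_0=1$. Given the past and $\mathbf x(t)$, the mean of $Z_t$ is $(1-\mathsf H_s(\mathbf x(t)))Z_{t-1}$. Also, $Z_t^2$ is a supermartingale.

Let $t_*$ be the first time at which $Z_t\ge2$, or $T$ if there is none. Then $\mathbb E_0Z_{t_*}\ge1-2J_s$ and $\mathbb E_0Z_{t_*}^2\le1$, so $\mathbb E_0(Z_{t_*}-1)^2\le4J_s$. By Chebyshev's inequality, $|Z_{t_*}-1|\le1/2$ with probability at least $1-16J_s$. On that event, $t_*=T$ and $Z_T^2\ge1/4$. The left-hand side of (15) equals $\mathbb E_0\min\{1,Z_T^2\}$, so the claim follows.

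Now average over the other bits. Since $\theta^s=0$ has probability at least $1/2$, inequalities (13) and (14) give

$$
\sum_{s\le n}\mathbb EJ_s\le C_2\,\epsilon^2\,(A+Tm\epsilon^2). \tag{16}
$$

*Step 5: testing the bits.* By (11), every $x\ge0$ satisfies

$$
\Delta_0(x)+\Delta_\epsilon(x)\ge u_\epsilon^2/36\ge\epsilon^2/576 .
$$

Each value of $\theta^s$ has prior probability at least $m/n$. Integrating this inequality against $\min\{d\mathbb P_0,d\mathbb P_1\}$, summing over $t$ and $s$, and using (15), we obtain

$$
A\ge\frac mn\cdot\frac{T\epsilon^2}{576}\sum_{s\le n}\Big(\frac14-4\,\mathbb EJ_s\Big).
$$

Suppose that $Tm\epsilon^4\le n/(64C_2)$. If $A\le Tm\epsilon^2$, then (16) gives $\sum_s\mathbb EJ_s\le n/32$, and the last sum is at least $n/8$. So, whether or not $A\le Tm\epsilon^2$,

$$
A\ge Tm\epsilon^2/4608 . \tag{17}
$$

*Step 6: the parameters.* Let $c_0>0$ be a small constant. If $T<n$, take $m=1/2$ and $\epsilon=c_0$. If $T\ge n$, take

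$$
m=\tfrac12\min\{n,(T/n)^{1/3}\},\qquad \epsilon=c_0\Big(\frac n{Tm}\Big)^{1/4}.
$$

In both cases,

$$
\epsilon\le2c_0,\qquad m\epsilon\le c_0,\qquad Tm\epsilon^4\le c_0^4n,\qquad Tm\epsilon^2\ge\tfrac12c_0^2\,\Gamma(n,T).
$$

Choose $c_0$ so that $c_0^4\le1/(64C_2)$ and $27c_0/\rho\le1/9216$. The second condition also ensures $\epsilon\le\rho$. Then (12) and (17) give

$$
\mathbb E[Reg(T)]\ge\frac{\lambda Tm\epsilon^2}{9216}\ge\frac{\lambda c_0^2}{18432}\,\Gamma(n,T).
$$

Since $n\ge S/2$, we have $\Gamma(n,T)\ge\Gamma(S,T)/2$. Some fixed $\boldsymbol\theta$ attains at least the average over the prior, and for that $\boldsymbol\theta$ the gains are i.i.d. ∎
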